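\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathsf E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title[Sharp utility bounds for heavy-tailed returns]{Sharp utility bounds for portfolio selection with heavy-tailed returns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An investor with access to cash and $d$ stocks maximizes the ordinary expected utility, using i.i.d.\ observations of the returns. The stocks may default, their mutual dependence is arbitrary, and only one moment of each return is bounded. We determine, up to constant factors, how many observations are needed to reach an expected estimation error $\eps$. For the power and logarithmic utilities this is done for every relative risk aversion $\gamma>0$, every moment order $p>1$ and every $d\ge2$. The answer is $\eps^{-\max\{2,(1+\gamma)p/(p-1)\}}\ln d$ for large $d$, and $d\eps^{-\gamma}$ for small $d$ and $\gamma\ge1$. These are instances of a single formula. It is a lower bound for general moment conditions and for all utilities with relative risk aversion bounded away from zero and infinity. In this generality it is attained if the risk aversion is at least one, or if $d$ is large. In the latter case one pass of the exponentiated gradient method is optimal.
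\end{abstract}
\keywords{Portfolio selection; Expected utility; Heavy tails; Sample complexity; Minimax bounds}
\subjclass[2020]{91G10, 68Q32, 62C20}
\maketitle

\section{Introduction}
We study how long a history of stock returns must be for an investor to select a nearly optimal single-period portfolio. The observations are independent, with a common unknown distribution. A decision rule is judged by its estimation error: the difference between the optimal expected utility and the true utility of the selected portfolio.

Two features put this problem outside the standard learning theory. The classical utilities have infinite slope at zero, and those with relative risk aversion at least one are not even bounded from below. Besides, the returns are unbounded. Rokhlin \cite{Rokhlin} got around these obstacles by changing the objective: he divided the utility by that of the best asset in hindsight. For this relative utility he obtained bounds of order $\sqrt{\ln d/n}$ in the Lipschitz case and $\sqrt{d/n}$ in the H\"older case, where $d$ is the number of assets and $n$ is the sample size. The approach needs a positive utility, so the logarithm and the negative powers are excluded. The first question left open in \cite{Rokhlin} is to obtain bounds for the \emph{ordinary} utility in terms of the tails of the returns.

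The present paper answers this question with matching upper and lower bounds. We assume that the investor may hold cash, and we bound one moment of each individual return. Nothing is assumed about lower tails, correlations or the Hessian of the objective. For the power and logarithmic utilities we find the order of the sample complexity for all risk aversions, all moment orders and all $d\ge2$. For instance, a logarithmic investor facing returns with bounded second moments needs
\[ \eps^{-4}\ln(1+d\eps^3) \]
observations, up to a constant factor, to reach the error $\eps$. This quantity grows as $d/\eps$ until $d=\eps^{-3}$, and only logarithmically afterwards. So a nearly optimal portfolio can be learned even if there are far more stocks than observations. The price is an exponent of $1/\eps$ which grows with the risk aversion.

The general result is Theorem \ref{th:1}. Its lower bound covers all the utilities and moment conditions under consideration. The upper bound leaves one case open, which is described after the statement. All our bounds are in expectation.

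We now turn to related work. Out-of-sample guarantees for regularized utility maximization with side information were given in \cite{Bazier}. Heavy-tailed stochastic programs were treated in \cite{Oliveira}, under a moment condition on a random H\"older constant, and in \cite{Bartl}. The latter paper gives sharp distribution-dependent high-probability bounds and applies them to portfolio optimization. It requires $n$ at least of order $d\ln d$, as well as nondegeneracy and integrability of the Hessian at the optimum. For the logarithmic utility, the universal portfolio \cite{Cover} yields an error of order $d\ln n/n$. The guarantees of \cite{Helmbold,Orseau} are either polynomial in $d$, or depend on sample quantities, such as the largest gradient, which are not uniformly bounded in our setting. For the closely related problem of estimating a mixture of $d$ densities, the rate $d/n$ was recently established in the well-specified case \cite{Compton}. A transition from linear to logarithmic dependence on $d$ is known for convex aggregation with the square loss \cite{Tsybakov}. We do not know of earlier results that identify the joint effect of the risk aversion, the tails and the dimension. The tools that we borrow are credited where they are used.

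Section \ref{sec:2} states the problem and the main result. Section \ref{sec:3} proves the lower bound by means of markets with rare crashes. Section \ref{sec:4} treats risk aversion at least one, using a rule that does not know the tails. Section \ref{sec:5} shows that the exponentiated gradient algorithm is optimal in large markets. The key point there is that the regret with respect to cash controls the marginal utility along the trajectory. Section \ref{sec:6} deals with the positive powers, for which we maximize a penalized empirical utility.

\section{Problem formulation and the main result}\label{sec:2}
Let $r=(r^0,\dots,r^d)$, $d\ge2$, be the vector of total returns. Asset $0$ is cash: $r^0=1$. The stock returns $r^j$ are nonnegative and may vanish. A portfolio is a point $\nu$ of the simplex $\Delta\subset\mathbb R^{d+1}$ with vertices $e_0,\dots,e_d$. Put
\[ U(\nu)=\E u(\langle\nu,r\rangle),\qquad U^*=\max_{\nu\in\Delta}U(\nu),\qquad u(0):=u(0+)\ge-\infty. \]

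\begin{assumption}\label{as:1}
The function $u\in C^2(0,\infty)$ satisfies $u'>0$, $u'(1)=1$ and
\[ 0<\gamma_0\le R(x):=-xu''(x)/u'(x)\le\gamma_1,\qquad x>0. \]
\end{assumption}
\begin{assumption}\label{as:2}
The observations $r_1,r_2,\dots$ are independent copies of $r$, and $\E u(\max_j r^j)<\infty$.
\end{assumption}

By the Fatou lemma $U$ is upper semicontinuous, so an optimal portfolio $\nu^*$ exists. If $\widehat\nu$ depends on the data, then $U(\widehat\nu)$ is computed with a fresh copy of $r$.

To describe the tails, fix $M>1$ and a continuous, strictly increasing, unbounded function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(1)=1$. Let $\mathcal P$ be the class of distributions such that
\begin{equation}\label{eq:class}
\E\Psi(r^j)\le M,\quad j=1,\dots,d,\qquad \Psi(b):=b\psi(b).
\end{equation}
The main example is $\Psi(b)=b^p$, $p>1$. In $\mathcal P$ we have $\E r^j\le M+1$, so the integrability in Assumption \ref{as:2} is automatic. The \emph{sample complexity} $N(\eps,d)$ is the least $n$ for which some rule $\widehat\nu=\widehat\nu(r_1,\dots,r_n)$ satisfies $U^*-\E U(\widehat\nu)\le\eps$ for all distributions in $\mathcal P$.

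Let $0<\eps\le1/4$. Call a pair $(x,b)$ a \emph{scenario} if
\[ \eps\le x\le b,\qquad \eps\psi(b)\le u'(x). \]
It stands for a crash in which a good portfolio is worth about $x$, while the few surviving stocks return about $b$. Put
\begin{gather}
m(x,b)=\frac b\eps\min\Big\{1,\frac{u'(x)}{x\psi(b)}\Big\}\ge1,\qquad H(m)=m\ln\Big(1+\frac dm\Big),\nonumber\\
\Phi(\eps,d)=\max_{(x,b)}\ \frac{xu'(x)}{\eps}\,H(m(x,b)),\label{eq:Phi}
\end{gather}
where the maximum is over scenarios. Here $m(x,b)$ plays the role of the number of stocks to be identified. The function $H$ is increasing and concave, with $H(0)=0$ and $H(\infty)=d$. The scenario $(1,1)$ shows that $\Phi\ge1$. Finally, put
\[ \beta(x)=\psi^{-1}\Big(\frac{u'(x)}x\Big)\quad(0<x\le1),\qquad m_\eps=\frac{\beta(\eps)}\eps,\qquad K_\eps=\max_{\eps\le x\le1}xu'(x)\beta(x). \]
The function $\beta$ is continuous and decreasing, and $\beta(1)=1$.

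Below $c,C$ denote positive constants, which depend only on $\gamma_0,\gamma_1,\psi,M$ and may change from line to line. The sign $\asymp$ means equality up to such factors.

\begin{theorem}\label{th:1}
For all $d\ge2$ and $\eps\in(0,1/4]$,
\begin{equation}\label{eq:lower}
N(c\eps,d)\ge c\,\Phi(\eps,d).
\end{equation}
The matching bound $N(C\eps,d)\le C\,\Phi(\eps,d)$ holds in each of the following cases.
\begin{itemize}
\item[(a)] $R\ge1$. In this case $\Phi(\eps,d)=u'(\eps)\,m_\eps\ln(1+d/m_\eps)$.
\item[(b)] $d\ge m_\eps^2$. In this case $\Phi$ can be replaced by $K_\eps\eps^{-2}\ln d$ in both bounds.
\item[(c)] $u'(x)=x^{-\gamma}$ and $\Psi(b)=b^p$ with any $\gamma>0$, $p>1$.
\end{itemize}
\end{theorem}

Thus we lack the upper bound only if $R<1$ somewhere, $d<m_\eps^2$, and $(u,\Psi)$ is not of the form (c).

\begin{corollary}\label{cor}
Let $u'(x)=x^{-\gamma}$, $\Psi(b)=b^p$, $d\ge2$, $\eps\le c$. Put $m_*=\eps^{-(p+\gamma)/(p-1)}$ if $\gamma>1-2/p$, and $m_*=1/\eps$ otherwise. For $d\ge m_*$,
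\[ N(\eps,d)\asymp\eps^{-\max\{2,\,(1+\gamma)p/(p-1)\}}\ln(1+d/m_*). \]
For $d\le m_*$,
\[ N(\eps,d)\asymp\frac d\eps\times
\begin{cases}
\eps^{1-\gamma}, & \gamma\ge1,\\
(\eps d^{p-1})^{-(1-\gamma)/(p+\gamma-1)}, & \gamma<1,\ p\le2,\\
(\eps d)^{-(1-\gamma)/(p+\gamma-1)}, & \gamma<1,\ p>2,\ d\le1/\eps,\\
(\eps d)^{-(1-\gamma)(p-1)/(1+\gamma)}, & \gamma<1,\ p>2,\ d\ge1/\eps.
\end{cases} \]
\end{corollary}

\begin{remark}
Cash is essential. Without it, for $\gamma>1$ the minimax error is infinite: multiplying all returns by $t<1$ preserves \eqref{eq:class} and multiplies the errors by $t^{1-\gamma}$. The plain empirical utility maximizer also has to be modified. If $\gamma\ge1$ and a stock beats cash except for a rare default, then with positive probability this rule invests everything in the stock, and its expected utility is $-\infty$.
\end{remark}

We will use several elementary facts. Assumption \ref{as:1} gives
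\begin{equation}\label{eq:reg}
t^{-\gamma_1}\le u'(tx)/u'(x)\le t^{-\gamma_0},\qquad t\ge1.
\end{equation}
For $D(y,z):=u(z)+u'(z)(y-z)-u(y)$ it follows that
\begin{align}
D(y,z)&\ge c\,u'(z)(\sqrt y-\sqrt z)^2, && y\ge0,\label{eq:Dlow}\\
D(y,z)&\le C\,u'(z)(y-z)^2/z, && y\ge z/3.\label{eq:Dup}
\end{align}
Indeed, $D(tz,z)\ge zu'(z)\int_1^t(1-\sigma^{-\gamma_0})\,d\sigma$, and the ratio of this integral to $(\sqrt t-1)^2$ has positive (possibly infinite) limits at $0$, $1$, $\infty$. The bound \eqref{eq:Dup} is the Taylor formula, and its constant depends only on $\gamma_1$. In the class $\mathcal P$ we have $U^*-u(1)\le\E\langle\nu^*,r\rangle-1\le M$. Using concavity and \eqref{eq:class} respectively, we get
\begin{equation}\label{eq:reserve}
U(\eps e_0+(1-\eps)\nu^*)\ge U^*-M\eps,\qquad u'(\eps)\,\E(r^j-\beta(\eps))^+\le M\eps.
\end{equation}
Let $\mathcal N_k$ be the set of portfolios whose weights are multiples of $1/k$. Then
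\begin{equation}\label{eq:net}
\ln|\mathcal N_k|=\ln\binom{d+k}k\le k+H(k)\le3H(k),\qquad 1\le k\le d.
\end{equation}

\section{Lower utility bound}\label{sec:3}
The next result implies \eqref{eq:lower}.

\begin{theorem}\label{th:2}
Let $(x,b)$ be a scenario, $m=m(x,b)$ and $n\le c\,xu'(x)H(m)/\eps$. Then for every rule there is a distribution in $\mathcal P$ with $U^*-\E U(\widehat\nu)\ge c\eps$.
\end{theorem}

\emph{Proof}. Put $v=\min\{x,u'(x)/\psi(b)\}$, so that $v\ge\eps$ and $m=bv/(x\eps)$. Considering $x\le1$ and $x>1$ separately, we see that $v\le xu'(x)$. Let positive integers $k,\ell,G$ and a number $\delta$ satisfy
\begin{equation}\label{eq:par}
k\le b/x,\qquad \eps/(4v)\le\delta\le1,\qquad G\ge2,\qquad k\ell G\le d.
\end{equation}
They will be selected at the end. For a small constant $\kappa$ put $q=\kappa\eps/(\delta xu'(x))$. Then
\begin{equation}\label{eq:q}
\max\{q,\ qu'(x),\ qx\psi(b)\}\le4\kappa.
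\end{equation}

\emph{The markets.} Form $k$ blocks of stocks, each consisting of $\ell$ groups of $G$ stocks. The remaining stocks are copies of cash, and we count them as cash. Each group contains one \emph{good} stock. Let $J$ be the set of good stocks. Fix $\rho>1$ with $\Psi(\rho)<M$.

With probability $1-q$ all $k\ell G$ stocks return $\rho$. With probability $q$ there is a crash, in which one uniformly chosen block $a$ survives and the other blocks return $0$. A stock $j$ of block $a$ returns $kx(2+\xi_j)/3\le b$. Here $\xi_j=\pm1$ are independent, with mean $\delta$ for $j\in J$ and mean $0$ otherwise. We have $\E\Psi(r^j)\le\Psi(\rho)+qx\psi(b)\le M$ for small $\kappa$.

Put $z=x(2+\delta)/3$ and $\nu(S)=\sum_{j\in S}\nu^j$. In a crash a portfolio $\nu$ with cash weight $w$ is worth $zT$, where
\[ T=\frac wz+k\sum_{j\in a}\nu^j\frac{2+\xi_j}{2+\delta},\qquad \E'T\le1+\frac wz-\frac\delta3(1-\nu(J)), \]
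and $\E'$ is the expectation given a crash. Let
\[ \chi=\E'(\sqrt T-1)^2,\qquad U_0=(1-q)u(\rho)+qu(z),\qquad Q=qzu'(z)\ge\frac{2\kappa\eps}{3\delta}. \]
Bound $u$ by its tangent at $\rho$ if there is no crash, and use \eqref{eq:Dlow} in a crash. The coefficient of $w$ equals $qu'(z)-(1-q)(\rho-1)u'(\rho)$. It is negative for small $\kappa$ by \eqref{eq:reg}, \eqref{eq:q}. Hence, for a constant $c_1>0$,
\begin{equation}\label{eq:Uup}
U(\nu)\le U_0-c_1Q\big[4\delta(1-\nu(J))+18\chi\big].
\end{equation}
For the uniform portfolio on $J$ we have $T\ge1/3$, $\E'T=1$ and $\E'(T-1)^2\le(1-\delta^2)/\ell$. By \eqref{eq:Dup},
\begin{equation}\label{eq:Ulow}
U^*\ge U_0-C_1Q(1-\delta^2)/\ell.
\end{equation}

\emph{Few stocks are recognized.} Choose the good stocks uniformly and independently in the groups. We may reveal to the investor the past crashes, the surviving blocks and their signs. Let $\pi_j$ be the posterior probability that $j\in J$, and let $S=\{j:\pi_j>3/4\}$. Conditioning on the data gives
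\begin{equation}\label{eq:post}
4\,\E(1-\widehat\nu(J))\ge\E(1-\widehat\nu(S)).
\end{equation}
We claim that for $\tau\in(0,1]$,
\begin{equation}\label{eq:S}
nq\delta^2/k\le\tau\ln G\quad\Longrightarrow\quad \E|S|\le16\sqrt\tau\,k\ell.
\end{equation}
Fix a group, and let $\E_0$ correspond to the model in which it has no good stock. If $j$ is its good stock, the likelihood ratio is $L_j=\prod(1+\delta\xi_j)$, where the product is over the observed crashes survived by the group. So $\E_0L_j^2=(1+q\delta^2/k)^n\le G^\tau$. Put $\pi_j=1/G$ if all $L_j$ vanish. Summing over the group and using the Cauchy--Schwarz inequality with $\sum_j\pi_j^2\le1$, we get
\[ \E\sum_j\Big(\pi_j-\frac1G\Big)^2=\E\sum_j\pi_jI_{\{j\in J\}}-\frac1G=\frac1G\sum_j\E_0(L_j-1)\pi_j\le\sqrt{\frac{G^\tau-1}G}\le\sqrt\tau. \]
A group contains at most one element of $S$, and if it contains one, then the sum on the left is at least $1/16$. This proves \eqref{eq:S}.

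\emph{Concentration on these stocks is costly.} Let $\delta\le1/2$. We show that for fixed $J$, $\nu$, $S$,
\begin{equation}\label{eq:conc}
\delta\nu(S)\le18\chi+10\delta^2|S|/k.
\end{equation}
Call a block crowded if it contains more than $1/\delta$ elements of $S$, and let $S'$ be the part of $S$ lying in crowded blocks. There are at most $\delta|S|$ such blocks. Since $T\le2(\sqrt T-1)^2+2$,
\[ \nu(S')/3\le\E'\big(TI_{\{a\text{ is crowded}\}}\big)\le2\chi+2\delta|S|/k. \]
Put $\zeta=\delta\sum_{j\in S\cap a}(\xi_j-\E\xi_j)$ if $a$ is not crowded, and $\zeta=0$ otherwise. Then $|\zeta|\le2$, $\E'(\zeta\mid a)=0$ and $\E'\zeta^2\le\delta^2|S|/k$. As $\Var\xi_j\ge3/4$,
\[ \frac\delta4\nu(S\setminus S')\le\E'\zeta(T-1)=\E'\zeta(\sqrt T-1)^2+2\E'\zeta(\sqrt T-1)\le3\chi+\frac{\delta^2|S|}k. \]
The last two displays give \eqref{eq:conc}.

\emph{Choice of the parameters.} Put $L=\max\{1,4C_1/c_1\}$, $\tau=(640L)^{-2}$, $m'=\min\{m,d\}$. Assume that $n$ satisfies the hypothesis of \eqref{eq:S}, that is,
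\begin{equation}\label{eq:n}
n\le\frac\tau\kappa\cdot\frac{xu'(x)}\eps\cdot\frac k\delta\ln G.
\end{equation}

If $m'\le8L$, take $k=\ell=\delta=1$, $G=d$. Then $\E\widehat\nu(S)\le\E|S|\le1/2$. By \eqref{eq:Uup}--\eqref{eq:post} the error, averaged over $J$, is at least $c_1Q/2\ge c\eps$. Also $(k/\delta)\ln G=\ln d\ge cH(m)$.

If $m'>8L$, take
\[ k=\Big\lfloor\min\Big\{\frac bx,\frac{m'}{8L}\Big\}\Big\rfloor,\qquad\delta=\frac{4Lk}{m'},\qquad\ell=\Big\lceil\frac L\delta\Big\rceil,\qquad G=\Big\lfloor\frac{2d}{m'}\Big\rfloor. \]
Then $\min\{\eps/v,1/4\}\le\delta\le1/2$, $\delta\ell\le2L$ and $k\ell\le m'/2$, so \eqref{eq:par} holds. By \eqref{eq:Uup}--\eqref{eq:conc} the averaged error is at least
\[ c_1Q\delta\big(1-160\sqrt\tau\,\delta\ell\big)-C_1Q\delta/L\ge c_1Q\delta/4\ge c\eps. \]
Since $G^2\ge1+d/m'$, we again have $(k/\delta)\ln G\ge H(m')/(8L)\ge cH(m)$. Thus in both cases \eqref{eq:n} follows from the assumption on $n$. \qed

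\section{Utility bounds for risk aversion at least one}\label{sec:4}
In this section no moment condition is imposed. The tails enter the bound, but the rule does not use them.

\begin{theorem}\label{th:3}
Let $R\ge1$ and $\eps\in(0,1/4]$. There is a rule, based on $2n$ observations and depending only on $u$ and $\eps$, such that for every distribution satisfying Assumption \ref{as:2} and every $b\in[1,\infty]$,
\[ U^*-\E U(\widehat\nu)\le C\eps+u'(\eps)\max_j\E(r^j-b)^++C\,\frac{\eps u'(\eps)}n\,H\Big(\frac b\eps\Big). \]
The constant $C$ depends only on $\gamma_1$.
\end{theorem}

\emph{Proof}. We set aside a cash reserve $\eps$. Put
\[ y^j=\eps+(1-\eps)r^j,\qquad V(\nu)=\E u(\langle\nu,y\rangle)=U(\eps e_0+(1-\eps)\nu),\qquad h=\eps u'(\eps). \]
The function $xu'(x)$ is non-increasing. So it is at most $h$ for $x\ge\eps$, and at most $1$ for $x\ge1$. The latter implies $u(\eps+(1-\eps)x)\ge u(x)+\ln(1-\eps)$ for all $x$. Hence $V^*:=\max V\ge U^*-2\eps$. We construct candidates of two kinds and then mix them.

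\emph{The logarithmic barrier.} Let $\widetilde\nu$ solve
\begin{equation}\label{eq:barrier}
\sum_{t=1}^nu(\langle\nu,y_t\rangle)+3h\sum_{j=0}^d\ln\nu^j\to\max_{\nu\in\Delta}.
\end{equation}
We claim that
\begin{equation}\label{eq:lowdim}
V^*-\E V(\widetilde\nu)\le Chd/n.
\end{equation}
The argument is based on average stability, as in \cite{Koren,Gonen}, with leverage scores used as in \cite{Agarwal}. The barrier, familiar from online portfolio selection (see \cite{Jezequel}), replaces the boundedness assumptions of those papers.

Let $\nu$ solve \eqref{eq:barrier} for $n+1$ observations, and let $\nu+z$ solve it after deletion of observation $i$. Both are relatively interior points of $\Delta$. Put $f_t=\langle\nu,y_t\rangle$, $f_t'=\langle\nu+z,y_t\rangle$, $g_t=u'(f_t)y_t$. Subtracting the two optimality conditions in the direction $z$, we get
\begin{equation}\label{eq:loo}
\sum_{t\ne i}\big(u'(f_t)-u'(f'_t)\big)(f_t'-f_t)+3h\sum_j\frac{(z^j)^2}{\nu^j(\nu^j+z^j)}=a,\qquad a:=-\langle g_i,z\rangle.
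\end{equation}
All terms on the left are nonnegative. For $T=\max_j|z^j|/\nu^j$ we have $|f_t'-f_t|\le Tf_t$, and therefore $3hT^2/(1+T)\le a\le hT$. It follows that $T\le1/2$ and $a\le h/2$. By the monotonicity of $xu'(x)$,
\[ \big(u'(f_t)-u'(f'_t)\big)(f_t'-f_t)\ge u'(f_t)\frac{(f_t'-f_t)^2}{f_t'}\ge\frac2{3h}\langle g_t,z\rangle^2. \]
So \eqref{eq:loo} gives $\sum_{t=1}^{n+1}\langle g_t,z\rangle^2\le2ha$. Let $\Pi$ be the orthogonal projector onto the column space of the matrix with rows $g_t$. It does not depend on $i$, and its trace is at most $d+1$. The vector $(\langle g_t,z\rangle)_t$ lies in this space, so $a^2\le\Pi_{ii}\cdot2ha$. Thus
\[ u(f_i)-u(f_i')\le u'(f_i/2)(f_i-f_i')\le2^{\gamma_1}a\le2^{\gamma_1+1}h\,\Pi_{ii}. \]
On the other hand, concavity and the optimality condition show that for any $\mu\in\Delta$,
\[ \sum_{t=1}^{n+1}\big(u(\langle\mu,y_t\rangle)-u(f_t)\big)\le\sum_{t=1}^{n+1}\langle g_t,\mu-\nu\rangle=3h\sum_j\Big(1-\frac{\mu^j}{\nu^j}\Big)\le3h(d+1). \]
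For each deleted index $i$ we have $\E u(f_i')=\E V(\widetilde\nu)$. Summation over $i$ yields \eqref{eq:lowdim}.

\emph{Sparse portfolios.} Let $b<\infty$, $k=\lceil b/\eps\rceil$. Using Maurey's sampling argument \cite{Pisier}, we show that
\begin{equation}\label{eq:sparse}
\max_{\mu\in\mathcal N_k}V(\mu)\ge V^*-u'(\eps)\max_j\E(r^j-b)^+-C\eps.
\end{equation}
Put $\bar y^j=\min\{y^j,b\}$. Let $\bar\nu$ maximize $\E u(\langle\nu,\bar y\rangle)$, and let $f=\langle\bar\nu,\bar y\rangle$. Then $\E u(f)\ge V^*-u'(\eps)\max_j\E(r^j-b)^+$. Optimality in the direction of cash means that $\E u'(f)(1-f)\le0$. Since $u'(f)(1-f)\ge u'(f)/2-2^{\gamma_1}$, we obtain $\E u'(f)\le2^{\gamma_1+1}$.

Let $\mu$ be the empirical distribution of $k$ independent draws from $\bar\nu$. For fixed $y$, the variable $g=\langle\mu,\bar y\rangle\ge\eps$ has mean $f$ and variance at most $bf/k\le\eps f$. By the Chernoff bound, the event $\{g<f/2\}$ has probability at most $e^{-f/(8\eps)}$. On this event $D(g,f)\le fu'(\eps)$, and outside it we use \eqref{eq:Dup}. So
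\[ u(f)-\E_\mu u(g)=\E_\mu D(g,f)\le C\eps u'(f)+fu'(f)(f/\eps)^{\gamma_1}e^{-f/(8\eps)}\le C\eps u'(f). \]
Averaging over $y$ proves \eqref{eq:sparse}.

\emph{Mixing.} We apply the progressive mixture rule (see \cite{Catoni,Juditsky}) to the second half of the sample. Let the prior $\pi$ give mass $1/2$ to $\widetilde\nu$, and spread mass $2^{-k-1}$ uniformly over $\mathcal N_k$ for each $k\ge1$. Put
\[ w_t(\mu)=\pi(\mu)\exp\Big(\frac1h\sum_{i=1}^{t-1}u(\langle\mu,y_{n+i}\rangle)\Big),\qquad Z_t=\sum_\mu w_t(\mu),\qquad\nu_t=\frac1{Z_t}\sum_\mu w_t(\mu)\mu. \]
The function $e^{u/h}$ is concave on $[\eps,\infty)$, because there $(u')^2/h\le u'/x\le-u''$. Hence $u(\langle\nu_t,y_{n+t}\rangle)\ge h\ln(Z_{t+1}/Z_t)$. Sum over $t\le n$, and use $Z_1=1$, $Z_{n+1}\ge w_{n+1}(\mu)$. Conditionally on the first half of the sample we get
\[ \E V\Big(\frac1n\sum_{t=1}^n\nu_t\Big)\ge V(\mu)-\frac hn\ln\frac1{\pi(\mu)} \]
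for each candidate $\mu$. The rule is $\widehat\nu=\eps e_0+(1-\eps)n^{-1}\sum_t\nu_t$. If $b/\eps\ge d$, then $H(b/\eps)\ge d\ln2$, and we take $\mu=\widetilde\nu$. Otherwise we take $\mu$ from \eqref{eq:sparse}, for which $\ln(1/\pi(\mu))\le CH(b/\eps)$ by \eqref{eq:net}. \qed

\medskip
For $R\ge1$ every scenario has $xu'(x)\le\eps u'(\eps)$ and $b\le\beta(\eps)$. So the maximum in \eqref{eq:Phi} is attained at $(\eps,\beta(\eps))$ and equals $u'(\eps)H(m_\eps)$. Theorem \ref{th:3} with $b=\beta(\eps)$, $n=\lceil\Phi\rceil$, together with \eqref{eq:reserve}, proves Theorem \ref{th:1}(a).

\begin{remark}
For $u'(x)=x^{-\gamma}$, $\gamma\ge1$, $n\ge4^\gamma d$, the choice $b=\infty$, $\eps=(d/n)^{1/\gamma}$ gives the error $C(d/n)^{1/\gamma}$. Like the bounds of \cite{Rokhlin}, it contains only quantities known to the investor, but it concerns the ordinary utility. It is already attained by the concave program \eqref{eq:barrier}.
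\end{remark}

\section{Exponentiated gradient algorithm}\label{sec:5}
We return to the class $\mathcal P$ and to a general utility. Let us run the algorithm of \cite{Kivinen,Helmbold} on the truncated returns with a cash reserve:
\[ y_t^j=\eps+(1-\eps)\min\{r_t^j,\beta(\eps)\}\in[\eps,\beta(\eps)]. \]
Given an initial portfolio $\nu_1$, put $\eta=\eps/K_\eps$ and
\begin{gather}
f_t=\langle\nu_t,y_t\rangle,\qquad g_t=u'(f_t)y_t,\qquad\nu_{t+1}^j=\frac{\nu_t^je^{\eta g_t^j}}{\sum_i\nu_t^ie^{\eta g_t^i}},\nonumber\\
\widehat\nu=\eps e_0+\frac{1-\eps}n\sum_{t=1}^n\nu_t.\label{eq:EG}
\end{gather}
Suppose that for some number $L$,
\begin{equation}\label{eq:start}
\nu_1\ge e^{-L}\nu^*,\qquad\nu_1\ge e^{-L}e_0\qquad\text{componentwise}.
\end{equation}
For the uniform $\nu_1$ this is true with $L=\ln(d+1)$.

We begin with the usual second-order regret bound (cf.\ \cite{Cesa}). Let $\mu\in\{\nu^*,e_0\}$. By \eqref{eq:start} and the Jensen inequality,
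\[ \eta\sum_t\langle\mu,g_t\rangle-L\le\ln\sum_j\nu_1^je^{\eta\sum_tg_t^j}=\sum_t\ln\sum_j\nu_t^je^{\eta g_t^j}. \]
We have $0\le\eta g_t^j\le1$, and $e^z\le1+z+z^2$ for $z\le1$. Therefore
\begin{equation}\label{eq:regret}
\sum_{t=1}^n\langle\mu-\nu_t,g_t\rangle\le\frac L\eta+\eta\sum_{t=1}^n\sum_j\nu_t^j(g_t^j)^2.
\end{equation}

To estimate the last term, let $f\ge\eps$, $\check f=\min\{f,1\}$ and $0\le y\le\beta(\eps)$. If $y\le\beta(\check f)$, then
\[ u'(f)^2y^2\le u'(\check f)^2\beta(\check f)y\le K_\eps u'(\check f)y/\check f. \]
Otherwise $y=\beta(x)$ for some $x\in[\eps,\check f)$, and
\[ u'(f)^2y^2\le u'(x)^2y^2=xu'(x)\beta(x)\Psi(y)\le K_\eps\Psi(y). \]
Since $u'(\check f)f/\check f\le u'(f)+f$, averaging over the assets gives
\[ \sum_j\nu_t^j(g_t^j)^2\le K_\eps\Big(u'(f_t)+f_t+\sum_j\nu_t^j\Psi(y_t^j)\Big). \]
The portfolio $\nu_t$ is independent of $y_t$, and $y_t^j\le\max\{1,r_t^j\}$. So each of the last two terms in the brackets has expectation at most $M+1$. Put $A=n^{-1}\sum_t\E u'(f_t)<\infty$. From \eqref{eq:regret} we get
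\begin{equation}\label{eq:B}
\frac1n\sum_{t=1}^n\E\langle\mu-\nu_t,g_t\rangle\le B:=\frac{K_\eps L}{\eps n}+\eps(A+2M+2).
\end{equation}

A priori $A$ may be as large as $u'(\eps)$. However, the same inequality with $\mu=e_0$ controls it, because
\[ \langle e_0-\nu_t,g_t\rangle=u'(f_t)(1-f_t)\ge u'(f_t)/2-2^{\gamma_1}f_t. \]
Thus $A\le2B+C$. As $\eps\le1/4$, substitution into the definition of $B$ gives $B\le2K_\eps L/(\eps n)+C\eps$.

Now take $\mu=\nu^*$ in \eqref{eq:B}. By concavity, monotonicity and \eqref{eq:reserve},
\[ \E U(\widehat\nu)\ge\frac1n\sum_t\E u(f_t)\ge\E u(\langle\nu^*,y_1\rangle)-B\ge U^*-2M\eps-B. \]
This proves the following statement.

\begin{theorem}\label{th:4}
For every distribution in $\mathcal P$, under condition \eqref{eq:start} the portfolio \eqref{eq:EG} satisfies
\[ U^*-\E U(\widehat\nu)\le C\eps+\frac{2K_\eps L}{\eps n}. \]
In particular, $N(C\eps,d)\le CK_\eps\eps^{-2}\ln d$ for all $d\ge2$.
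\end{theorem}

For $x\in[\eps,1]$ the pair $(x,\beta(x))$ is a scenario with $m=\beta(x)/\eps\le m_\eps$. If $d\ge m_\eps^2$, it follows that $\Phi\ge\frac12K_\eps\eps^{-2}\ln d$. This proves Theorem \ref{th:1}(b). Note that the algorithm uses $O(nd)$ operations.

\section{Power utility: the case of risk aversion below one}\label{sec:6}
It remains to prove Theorem \ref{th:1}(c) for
\[ u(x)=\frac{x^{1-\gamma}}{1-\gamma},\quad0<\gamma<1,\qquad\Psi(b)=b^p. \]
Here $xu'(x)$ is increasing, and the hardest wealth level depends on $d$. Put $s=p+\gamma-1$ and $\bar x=\eps^{-1/s}$. Scenarios $(x,b)$ exist exactly for $x\in[\eps,\bar x]$. Maximizing $m(x,b)=\eps^{-1}\min\{b,x^{-1-\gamma}b^{2-p}\}$ over $x\le b\le(\eps x^\gamma)^{-1/(p-1)}$, we obtain
\begin{equation}\label{eq:m}
m(x)=\begin{cases}(\eps x^s)^{-1/(p-1)},&p\le2,\\ \eps^{-1}x^{-(1+\gamma)/(p-1)},&p>2,\ x\le1,\\(\eps x^s)^{-1},&p>2,\ x\ge1.\end{cases}
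\end{equation}
This function is continuous and decreasing, $m(\bar x)=1$, and in all cases $m(x)^{p-1}\ge(\eps x^s)^{-1}$. We also need the concave increasing function
\[ \Lambda(m)=m\ln\Big(1+\frac{d+1}m\Big)+(d+1)\ln\Big(1+\frac m{d+1}\Big),\qquad\Lambda(0)=0. \]
It satisfies $\Lambda\ge H$, and $\Lambda(m)\le CH(m)$ for $m\le d$.

Denote by $P$ and $P_n$ the true and the empirical mean of a function of $r$. Put
\[ f_\nu=\langle\nu,r\rangle,\qquad F_\nu=\sum_j\nu^j(r^j)^p,\qquad\Delta_\lambda=\{\nu\in\Delta:\nu^0\ge\lambda\}. \]
For a nonempty closed set $\mathcal C\subset\Delta_\lambda$ consider the penalized empirical problem
\begin{equation}\label{eq:pen}
P_n\big(u(f_\nu)-\lambda F_\nu\big)\to\max_{\nu\in\mathcal C}.
\end{equation}
The penalty is linear in $\nu$. For $\mathcal C=\Delta_\lambda$ this is a concave program.

\begin{theorem}\label{th:5}
There is a constant $A\ge1$ with the following property. Let $\lambda=A\eps\le1/4$, $x_0>0$, $\omega(x)=(1+|\ln(x/x_0)|)^2$ and $a=\max\{1,1/(p-1)\}$. Then for every distribution in $\mathcal P$ a measurable solution $\widehat\nu$ of \eqref{eq:pen} satisfies
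\[ U^*-\E U(\widehat\nu)\le2\big(U^*-\max_{\mathcal C}U\big)+C\eps+\frac{CI}n, \]
where
\[ I=\int_\eps^{\bar x}\min\big\{\omega(x)^a\Lambda(m(x)),\ \ln|\mathcal C|\big\}\,x^{-\gamma}\,dx. \]
\end{theorem}

\emph{Proof}. Let $\nu_\circ$ maximize $U$ over $\Delta_\lambda$, and let $f_\circ$, $F_\circ$ correspond to it. For $\nu\in\Delta_\lambda$ write $f=f_\nu$, $F=F_\nu$, $\mathcal E(\nu)=U(\nu_\circ)-U(\nu)$. Until the last step the constants do not depend on $A$. We have
\begin{equation}\label{eq:E}
PD(f,f_\circ)\le\mathcal E(\nu),\qquad\lambda Pu'(f)\le2\mathcal E(\nu)+C\lambda.
\end{equation}
The first inequality is the optimality condition for $\nu_\circ$. For the second one note that $(\nu+\lambda e_0)/(1+\lambda)\in\Delta_\lambda$, so $Pu(f+\lambda)\le(1+\lambda)U(\nu_\circ)$ by homogeneity. Also $u(f+\lambda)-u(f)\ge\lambda u'(f)/2$, since $f\ge\lambda$.

\emph{Decomposition over wealth levels.} Let $l=\lceil p\rceil$ and $\varphi(t)=(1-e^{-t})^l$. By homogeneity, $u(f)=c_*\int_0^\infty\varphi(f/x)x^{-\gamma}dx$ with a constant $c_*>0$. Thus
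\[ u(f)-u(f_\circ)=c_*\int_0^\infty X_x\,x^{-\gamma}dx,\qquad X_x:=\varphi(f/x)-\varphi(f_\circ/x). \]
Put $t=f/f_\circ$. The sign of $X_x$ does not depend on $x$, and $|X_x|\le C\min\{1,|\ln t|\}$, because $z\varphi'(z)$ is bounded. Using \eqref{eq:Dlow}, we get
\begin{equation}\label{eq:sq}
\int_0^\infty X_x^2\,x^{-\gamma}dx\le Cf_\circ^{1-\gamma}\min\{1,|\ln t|\}\,|t^{1-\gamma}-1|\le Cf_\circ^{1-\gamma}(\sqrt t-1)^2\le CD(f,f_\circ).
\end{equation}

The extreme levels are negligible. Indeed, $1-\varphi(z)\le le^{-z}$, $\varphi(z)\le z^p$, and
\[ \int_0^\eps e^{-f/x}x^{-\gamma}dx\le\eps\int_0^\infty e^{-f/x}x^{-\gamma-1}dx=C\eps u'(f),\qquad\int_{\bar x}^\infty(f/x)^px^{-\gamma}dx\le C\eps F. \]
Hence
\begin{equation}\label{eq:ext}
\int_{x\notin[\eps,\bar x]}(P_n-P)X_x\,x^{-\gamma}dx\le C\eps\big(P_nu'(f_\circ)+Pu'(f)+P_nF+PF_\circ\big).
\end{equation}

\emph{Randomization at one level.} Fix $x\in[\eps,\bar x]$, and put
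\[ k=\omega(x)^am(x),\quad B=kx,\quad\bar r^j=\min\{r^j,B\},\quad\bar f=\langle\nu,\bar r\rangle,\quad W=\sum_j\nu^j(\bar r^j)^2. \]
We replace $\nu$ by a random sparse object, in the spirit of \cite{Pisier,Schapire}. Let $\mu=(\mu_{ij})$, $1\le i\le l$, $0\le j\le d$, be independent Poisson variables with means $k\nu^j$. With the convention $0^0=1$, define
\[ Z_i=\prod_j(1-\bar r^j/B)^{\mu_{ij}},\qquad Y_\mu=\prod_{i=1}^l(1-Z_i)\in[0,1]. \]
For given $\mu$ the function $Y_\mu$ of $r$ does not depend on $\nu$. For given $r$ we have $\E_\mu Z_i=e^{-\bar f/x}$ and $\E_\mu Z_i^2=e^{-2\bar f/x+W/(xB)}$, where $W\le B\bar f$. Therefore $\E_\mu Y_\mu=\varphi(\bar f/x)$, and
\[ \Var_\mu Z_1\le e^{-\bar f/x}\frac W{xB},\qquad\Var_\mu Y_\mu\le l\,\Var_\mu Z_1\,\big(\E_\mu(1-Z_1)^2\big)^{l-1}. \]
Put $\eps_x=\eps x^{\gamma-1}/\omega(x)$. We claim that
\begin{equation}\label{eq:bv}
0\le\varphi(f/x)-\E_\mu Y_\mu\le C\eps_xF,\qquad\Var_\mu Y_\mu\le C\eps_x\big(F+u'(f)\big).
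\end{equation}
The first bound holds because $\varphi$ is $l$-Lipschitz, $f-\bar f\le B^{1-p}F$ and $B^{1-p}/x\le\eps_x$. For the second one consider the three cases in \eqref{eq:m}.

If $p\le2$, then $W/(xB)\le B^{1-p}F/x\le\eps_xF$.

If $p>2$ and $x\ge1$, put $\sigma=W/x^2$. Then $\Var_\mu Z_1\le\sigma/k$. Since $\bar f^2\le W$ and $k\ge1$, also $\E_\mu(1-Z_1)^2\le\min\{1,2\sigma\}$. As $l\ge p/2$ and $W^{p/2}\le F$,
\[ \Var_\mu Y_\mu\le C\sigma^{p/2}/k\le CFx^{-p}/k\le C\eps_xF. \]

If $p>2$ and $x\le1$, put $b=\eps m(x)\le B$, so that $b^{1-p}=x^{1+\gamma}$. From $W\le b\bar f+b^{2-p}F$ we get
\[ \Var_\mu Z_1\le\eps_x\big(x^{-1-\gamma}\bar fe^{-\bar f/x}+F\big). \]
For $\bar f\ge f/2$ the first term in the brackets is at most $Cf^{-\gamma}=Cu'(f)$. For $\bar f<f/2$ we have $\bar f\le f-\bar f\le b^{1-p}F$, and this term is at most $F$. So \eqref{eq:bv} is proved.

\emph{A uniform inequality.} Let $\pi$ be the law under which the $\mu_{ij}$ are independent and geometric on $\{0,1,\dots\}$ with mean $k/(d+1)$. Since $\ln\pi(\mu)$ is affine in $\sum_{i,j}\mu_{ij}$, for every $\nu$ we have
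\[ \E_\mu\ln(1/\pi(\mu))=l\Lambda(k)\le l\,\omega(x)^a\Lambda(m(x)). \]
For $\theta\in(0,1]$ and $\xi_\mu=Y_\mu-\varphi(f_\circ/x)\in[-1,1]$ put
\[ \Xi_x=\sum_\mu\pi(\mu)\exp\big(n\theta(P_n-P)\xi_\mu-n\theta^2P\xi_\mu^2\big). \]
This variable does not depend on $\nu$. The inequality $e^z\le1+z+z^2$, $z\le1$, gives $\E\Xi_x\le1$. Bounding one term by the whole sum and using $\ln\Xi_x\le\Xi_x-1$, we get
\[ (P_n-P)\xi_\mu\le\theta P\xi_\mu^2+\frac{\ln(1/\pi(\mu))+\Xi_x-1}{n\theta}\qquad\text{for all }\mu. \]
Average this over the Poisson law. By \eqref{eq:bv}, simultaneously for all $\nu\in\Delta_\lambda$,
\begin{equation}\label{eq:level}
(P_n-P)X_x\le2\theta PX_x^2+C\eps_x\big(P_nF+PF+Pu'(f)\big)+\frac{l\Lambda(k)+\Xi_x-1}{n\theta}.
\end{equation}
If $\mathcal C$ is finite, the same argument applies directly to the functions $X_x$, $\nu\in\mathcal C$, with the uniform prior. It gives \eqref{eq:level} on $\mathcal C$ with $\ln|\mathcal C|$ in place of $l\Lambda(k)$, and with another variable $\Xi_x$ of mean at most one. For each $x$ we use the version with the smaller deterministic term.

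Now integrate \eqref{eq:level} against $x^{-\gamma}dx$, and note that $\int_0^\infty\eps_xx^{-\gamma}dx=2\eps$. Taking into account \eqref{eq:E}--\eqref{eq:ext} and $PF\le M$, we obtain for all $\nu\in\mathcal C$
\[ (P_n-P)\big(u(f)-u(f_\circ)\big)\le C_2\theta\,\mathcal E(\nu)+C_2\eps\big(P_nF+Pu'(f)\big)+\Theta. \]
Here $C_2\ge1$ does not depend on $\theta$ or $A$, the variable $\Theta$ does not depend on $\nu$, and $\E\Theta\le C\eps+CI/(n\theta)$.

Finally, take $\theta=1/(4C_2)$, $A=8C_2$. The left-hand side equals $P_n(u(f)-u(f_\circ))+\mathcal E(\nu)$. By the second inequality in \eqref{eq:E},
\[ \tfrac12\mathcal E(\nu)\le P_nu(f_\circ)-P_n\big(u(f)-\lambda F\big)+C\eps+\Theta. \]
For $\nu=\widehat\nu$ we may replace the penalized empirical utility by its value at a maximizer $\nu'$ of $U$ over $\mathcal C$. Taking expectations gives $\frac12\E\mathcal E(\widehat\nu)\le\mathcal E(\nu')+C\eps+CI/n$. It remains to note that $0\le U^*-U(\nu_\circ)\le M\lambda$ by \eqref{eq:reserve}. \qed

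\medskip
\emph{Proof of Theorem \ref{th:1}(c) and Corollary \ref{cor}}. For $\gamma\ge1$ the upper bound and the value of $\Phi$ are given by part (a). Let $\gamma<1$. By \eqref{eq:m}, the function $x^{1-\gamma}m(x)$ is piecewise a power of $x$. Its exponent is negative, except possibly for $p>2$, $x\le1$, where it has the sign of $1-2/p-\gamma$. Put $x_1=\eps$ if $\gamma>1-2/p$, and $x_1=1$ otherwise. Then $m(x_1)=m_*$. Define $x_0\in[x_1,\bar x]$ and $\Phi_0\le\Phi$ by
\[ m(x_0)=\min\{d,m_*\},\qquad\Phi_0=\eps^{-1}x_0^{1-\gamma}H(m(x_0)). \]
Call the case $\gamma=1-2/p$, $d>m_*$ critical. Outside it,
\begin{equation}\label{eq:decay}
x^{1-\gamma}\Lambda(m(x))\le C\eps\Phi_0\,e^{-c|\ln(x/x_0)|},\qquad x\in[\eps,\bar x].
\end{equation}
To see this, consider three possibilities.
\begin{itemize}
\item For $x\ge x_0$ the function $x^{1-\gamma}m(x)$ decays as a power. The factor $\Lambda(m)/m$ is at most $1+\ln(1+(d+1)/m)$, which grows by at most $C\ln(x/x_0)$.
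\item For $x<x_0$ and $d\le m_*$ we have $m(x_0)=d$ and $\Lambda(m(x))\le Cd(1+\ln(x_0/x))$. The decay comes from $x^{1-\gamma}$.
\item For $x<x_0$ and $d>m_*$ we must have $x_0=x_1=1$. Then $\Lambda(m(x))\le\Lambda(m(1))m(x)/m(1)$, and the exponent of $x^{1-\gamma}m(x)$ is positive.
\end{itemize}
In the critical case the last exponent is zero. So \eqref{eq:decay} holds for $x\ge1$, and it holds without the exponential factor for $x<1$. Since $H\le\Lambda$, in all cases $\Phi\asymp\Phi_0$.

We may assume that $A\eps\le1/4$, since otherwise cash has error at most $M\le C\eps$. Let $n=\lceil\Phi\rceil$. Outside the critical case take $\mathcal C=\Delta_\lambda$. Then $I\le C\eps\Phi_0$ by \eqref{eq:decay}, and Theorem \ref{th:5} gives the error $C\eps$.

In the critical case $\Phi_0=\eps^{-2}\ln(1+d\eps)$ and $K_\lambda=1$. We use $2n$ observations. Put $k=\lceil1/\eps\rceil\le d$. For each $\mu\in\mathcal N_k$ run the algorithm of Section \ref{sec:5} on the first half of the sample, with $\lambda$ in place of $\eps$ and with $\nu_1$ proportional to $\mu+e_0+(1/k,\dots,1/k)$. Let $\mathcal C\subset\Delta_\lambda$ be the set of outputs. Some $\mu\in\mathcal N_k$ satisfies $\mu\ge\nu^*-(1/k,\dots,1/k)$. For this $\mu$ condition \eqref{eq:start} holds with
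\[ L=\ln(2+(d+1)/k)\le C\ln(1+d\eps). \]
By Theorem \ref{th:4}, $U^*-\E\max_{\mathcal C}U\le C\eps$. Now solve \eqref{eq:pen} over $\mathcal C$ using the second half. In $I$ use the bound $\ln|\mathcal C|\le3H(k)\le C\eps\Phi_0$ for $x<1$, and \eqref{eq:decay} for $x\ge1$. Again $I\le C\eps\Phi_0$, and Theorem \ref{th:5}, applied conditionally on the first half, gives the error $C\eps$. This completes the proof of Theorem \ref{th:1}.

Solving $m(x_0)=\min\{d,m_*\}$ by \eqref{eq:m} shows that $\Phi_0$ has the order stated in Corollary \ref{cor}. For $\gamma\ge1$ the same is true of $\Phi=\eps^{-\gamma}H(m_*)$. These expressions change by a bounded factor when $\eps$ is multiplied by a constant. So the corollary follows from Theorem \ref{th:1}. \qed

\section{Conclusion}
We found how many observations an investor needs for ordinary expected utility maximization when only marginal moments of the returns are controlled. For the power and logarithmic utilities the order of this number is determined for all risk aversions, all moment orders and all $d\ge2$. The hard markets contain rare crashes, which only a few stocks survive. Access to cash limits the harm that such crashes can do, and this makes the dependence on $d$ eventually logarithmic.

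Several questions remain open.
\begin{itemize}
\item We do not know whether \eqref{eq:Phi} is attained for every pair $(u,\Psi)$ when $R<1$ somewhere and $d<m_\eps^2$.
\item Our bounds are in expectation. The sharp dependence on a confidence level is a separate problem, which is delicate even for the logarithm: see \cite{Compton}.
\item The rules \eqref{eq:barrier} and \eqref{eq:EG}, and the rule \eqref{eq:pen} with $\mathcal C=\Delta_\lambda$, are concave programs or one-pass algorithms. In two intermediate ranges of $d$ we remove the last logarithmic factor by enumerating $\mathcal N_k$: for $R\ge1$, $m_\eps<d<m_\eps^2$, and for $\gamma=1-2/p$, $\eps^{-1}<d<\eps^{-2}$. An efficient optimal rule for these ranges would be of interest.
\end{itemize}

\end{document}
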